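# INTERFACE STATES VERSUS DIRECT PREDICTION FOR CONVEX SCALAR CONSERVATION LAWS AT EVERY COURANT NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned finite-volume method can decode two states per face and leave the flux to a prescribed formula. A representation advantage for this design was known for a two-wave family, before either wave reaches a cell face. We prove an advantage for arbitrary cellwise-constant data and one time step of any length. The setting is a one-dimensional periodic scalar law with uniformly convex flux, on a fixed mesh of $N\ge3$ cells. The prescribed formula is a central flux with scalar dissipation or, for Burgers' equation, local Lax–Friedrichs. For decoders that are affine on $P$ simplices, the best $L^2$ error of direct prediction and of flux prediction has order $P^{-2/N}$. Interface states reach $P^{-1/2-3/N}$, up to logarithms. If an arbitrary rule may select the affine branch, the infimal interface error is zero with finitely many branches, and the direct lower bound is unchanged. For Burgers' equation and ReLU networks of unrestricted depth and weights, direct prediction takes $\frac N2\log_2(1/\varepsilon)+O(1)$ units, while interface states take at most $(\frac{2N}{N+6}+o(1))\log_2(1/\varepsilon)$. The interface exponent and unit constant are sharp for Burgers' equation when $3$ divides $N$ and the characteristic speeds span at least four cells per step.

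## 1 INTRODUCTION

A neural solver for a conservation law may predict cell increments, face fluxes, or the states from which a known formula computes those fluxes. The third option is used by FV-GNO (Anonymous, 2026) and Godunov-GNS (Jiang et al., 2026), with one learned update covering many steps of a classical solver. Its appeal is that the network need not approximate a nonlinearity that the equation already supplies.

Anonymous (2026, Proposition 4.1 and Theorem A.3) make this precise on a family with one shock, one rarefaction, and one amplitude. A linear reconstruction is exact on that family, whereas a direct predictor with $P$ affine pieces in the amplitude has error at least $c\tau/P^2$. The proof requires both waves to stay in their initial cells, which typically restricts the time $\tau$ to the order of the mesh width. The authors also note that their result does not rank interface states against shared fluxes.

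We allow every cell value to vary and remove the time restriction. Waves may then cross faces and interact, and the decoder must determine which characteristic reaches each face. That decision is itself nonlinear. However, it needs high precision only when a shock ends close to a face, whereas a direct predictor needs high precision in every cell. We quantify this difference for uniformly convex scalar fluxes in one dimension, with a prescribed flux of the kind defined in Section 3.3.

Our contributions are:

- **An advantage at every time step.** For all cellwise-constant data in a fixed range, finitely many local affine branches give zero infimal error through the prescribed flux. Direct and shared-flux decoders with $P$ branches have error of order $P^{-2/N}$, even if an arbitrary rule selects the branch.
- **A rate that stays above one half on every mesh.** When branches must occupy simplices, interface states achieve $P^{-1/2-3/N}$ up to logarithms. The direct exponent $2/N$ tends to zero. The constants depend on the mesh and the time step.
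- **Sharp network sizes for Burgers' equation.** Suppose $3\mid N$ and the speeds span at least four cells per step. The interface exponent is then optimal. The ratio of the minimal direct and interface ReLU sizes tends to $(N+6)/4$ as the error tends to zero.

## 2 Related Work

**Learning inside finite-volume schemes.** The closest result is that of Anonymous (2026), which belongs to the known-operator approach of Maier et al. (2019). Lichtlé et al. (2026) learn numerical fluxes, and Baba et al. (2026) bound the size of such networks from above under a CFL condition. Fekete et al. (2026) compare learned reconstructions with learned fluxes experimentally. We know of no earlier separation of these parameterizations beyond Courant number one.

**Exact large-step solutions.** Our starting point is the Hopf–Lax formula (Lax, 1957). For piecewise-constant data it reduces to a finite minimum (Claudel & Bayen, 2010; Mazaré et al., 2011), and Qiu & Shu (2008) analyze Godunov-type schemes with large steps. We claim no novelty for this formula. Our question is how much capacity its evaluation requires.

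**Network size and adaptive precision.** Yarotsky (2017a), Liang & Srikant (2017), and Safran & Shamir (2017) prove lower bounds for curved targets by counting pieces along a line. For unrestricted depth this gives $\Omega(\log(1/\varepsilon))$ units, without a factor of the dimension. We use Yarotsky's squaring network, and the reuse of subnetworks appears in Yarotsky (2017b). Raising precision only for undecided comparisons follows Shewchuk (1997) and the winner-gap analysis of Beier & Vöcking (2006). Our lower bounds use Esseen's (1966) Fourier approach to small-ball probabilities, Macbeath (1952) regions, and the thinness of convex sets near a saddle, which underlies the construction of Chazelle (1984).

## 3 METHOD

### 3.1 TARGET AND DECODERS

Consider $u_t+f(u)_x=0$ on the unit periodic line, with $N\ge3$ cells of width $h=1/N$. Assume that $f\in C^2(\mathbb R)$ and $f''\ge\kappa_f>0$ on an interval $I=[u_-,u_+]$ of length $L>0$. For a time step $\tau>0$, put

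$$\lambda=\tau/h,\qquad \nu=\lambda\max_I|f'|.$$

Thus $\nu$ is the Courant number. An input $U\in I^N$ specifies initial data equal to $U_j$ on cell $j$. The target $m(U)\in\mathbb R^N$ is the increment of the cell averages of the entropy solution at time $\tau$.

The input law $\mu$ has a density on $I^N$ lying between two positive constants. The error of a prediction $\widehat m$ is

$$\|\widehat m-m\|_{\mathcal H}=\Big(\mathbb E_\mu\,h\sum_i(\widehat m_i-m_i)^2\Big)^{1/2}.$$

We compare three decoders.

- A *direct* decoder outputs $\widehat m$.
- A *flux* decoder outputs face values $\widehat\Phi_i$, and $\widehat m_i=-\lambda(\widehat\Phi_i-\widehat\Phi_{i-1})$.
- An *interface* decoder outputs states $(q_i^-,q_i^+)\in\mathbb R^2$. It uses the same update with $\widehat\Phi_i=\widehat f(q_i^-,q_i^+)$, for a prescribed numerical flux $\widehat f$ called the *adapter*.

### 3.2 CAPACITY OF THE LEARNED MAP

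For each type $\bullet\in\{\mathrm{dir},\mathrm{flux},\mathrm{int}\}$ we use three measures.

- $E^*_\bullet(P)$ is the infimal error of decoders with $P$ *branches*. Such a decoder applies one of $P$ affine maps, chosen by any measurable rule.
- $E_\bullet(P)$ is the infimal error of decoders that are affine on each of at most $P$ simplices partitioning $I^N$, up to null sets. Continuity is not required.
- $K_\bullet(\varepsilon)$ is the least number of ReLU units that achieves error at most $\varepsilon$. Each unit and each output may read any affine combination of the input and earlier units. Depth and weights are unrestricted.

Direct and flux decoders have the same optimum under each measure. A flux decoder composed with the linear update is a direct decoder. Conversely, subtracting the mean of a direct prediction does not increase its error, because $\sum_im_i=0$. Partial sums then express the result through fluxes.

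### 3.3 ADDITIVE ADAPTERS

Call a continuous adapter *additive* if there are affine maps $A_R:\mathbb R^2\to\mathbb R^2$ and constants $\gamma_R$ such that

$$\widehat f(A_R(u,y))-\gamma_R\longrightarrow f(u)+y\qquad(R\to\infty),\tag{1}$$

uniformly for $u\in I$ and bounded $y$. The constant $\gamma_R$ is common to all faces and cancels in the update.

**Central flux with scalar dissipation.** For any $f$ and fixed $\alpha>0$, take the following flux, of the type used by Jameson et al. (1981):

$$\widehat f(q^-,q^+)=f\Big(\frac{q^-+q^+}2\Big)-\frac\alpha2(q^+-q^-).$$

The states $q^\mp=u\pm y/\alpha$ give $f(u)+y$ exactly.

**Local Lax–Friedrichs for Burgers' equation.** Let $f(u)=u^2/2$ and

$$\widehat f(q^-,q^+)=\frac{f(q^-)+f(q^+)}2-\frac{\max(|q^-|,|q^+|)}2(q^+-q^-).$$

For $q^-\ge|q^+|$ this equals $\frac12(q^-)^2+\frac14(q^--q^+)^2$. Set

$$y'=y+u_-u-u_-^2/2,\qquad q^-=R+y'/R,\qquad q^+=q^--\sqrt2\,(u-u_-).$$

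For large $R$ the flux is $R^2/2+f(u)+y+y'^2/(2R^2)$, so (1) holds.

## 4 Theoretical Analysis

Constants $c,C>0$ may depend on $f,I,N,\tau,\mu$ and the adapter, but not on $P$ or $\varepsilon$. Appendix A contains the proofs.

**The advantage survives wave crossing and interaction.**

**Theorem 4.1** (Separation at every Courant number)**.** *In the setting of Section 3.1, let $\tau>0$ be arbitrary and let the adapter be additive.*

*(i) For all large $P$,*
$$cP^{-2/N}\le E^*_{\rm dir}(P)\le E_{\rm dir}(P)\le CP^{-2/N}.$$
*The same bounds hold for flux decoders.*

*(ii) $E^*_{\rm int}(P)=0$ for $P\ge(4\nu+3)^N$. Each face needs at most $4\nu+3$ affine maps and reads only the cells within $\nu+1$ cell widths. For the central flux, one such decoder is exact at every $U\in I^N$.*

*(iii) For all large $P$,*
$$E_{\rm int}(P)\le C\,P^{-1/2-3/N}(\log P)^C.$$

In (ii), the rule that selects the branch evaluates $f$. Part (i) grants the direct decoder the same freedom. Part (iii) shows that an advantage remains when both decoders must pay for the selection.

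**Short steps admit every consistent flux.**

**Proposition 4.2.** *Suppose that $0\le\lambda f'\le1$ on $I$ and that the density of $\mu$ is at least $\beta L^{-N}$. Copying the upwind cell value to both sides of each face is exact for every consistent adapter, while for all $P\ge1$,*
$$E^*_{\rm dir}(P)\ge10^{-4}\sqrt\beta\,\lambda\kappa_fL^2\,P^{-2/N}.$$

The exactness here is Godunov's classical observation. The lower bound replaces the one-amplitude rate $P^{-2}$ by the rate for the full input space, with an absolute constant.

**Network sizes can be determined to leading order.**

**Theorem 4.3** (Sharp bounds for Burgers' equation)**.** *Let $f(u)=u^2/2$, and use either adapter of Section 3.3.*

*(i) For every $N\ge3$ and $\tau>0$, as $\varepsilon\to0$,*
$$K_{\rm dir}(\varepsilon)=K_{\rm flux}(\varepsilon)=\frac N2\log_2\frac1\varepsilon+O(1),\qquad K_{\rm int}(\varepsilon)\le\Big(\frac{2N}{N+6}+o(1)\Big)\log_2\frac1\varepsilon.$$

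*(ii) If $\lambda L\ge4$ and $t=\lfloor N/3\rfloor$, then for large $P$ and small $\varepsilon$,*
$$E_{\rm int}(P)\ge c\,P^{-1/2-1/t}(\log P)^{-C},\qquad K_{\rm int}(\varepsilon)\ge\Big(\frac{2t}{t+2}-o(1)\Big)\log_2\frac1\varepsilon.$$

*In particular, if $\lambda L\ge4$ and $3\mid N$, then*
$$E_{\rm int}(P)=P^{-1/2-3/N+o(1)},\qquad \frac{K_{\rm dir}(\varepsilon)}{K_{\rm int}(\varepsilon)}\longrightarrow\frac{N+6}4.$$

The number three has a physical origin. Three cell values produce two shocks that merge, and the merged shock lands on a face when the values lie on a saddle surface. The hardest inputs have $N/3$ such events at once.

**Scope.** Some condition on the adapter is necessary, since Theorem 4.1(ii) fails for Godunov's flux. Direct decoders with polynomial pieces of any fixed degree still have an exponent of order at most $1/N$ for smooth nonpolynomial $f$. Appendix A.6 proves both facts.

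Our results concern one step from cellwise-constant data. They do not cover the subcell jumps or exact subdivision in Theorem A.3 of Anonymous (2026). The decoders in Theorems 4.1(iii) and 4.3(i) allocate precision across the whole mesh and are not local message-passing networks. The ReLU construction uses large weights, and the Lax–Friedrichs construction uses states far outside $I$.

## 5 Conclusion

For one-dimensional uniformly convex scalar laws, an additive adapter gives interface states a representation advantage over both direct and flux prediction at every time step. The adapter evaluates the nonlinearity, and the decoder only has to identify the correct characteristic. For Burgers' equation we determined the cost of that identification when $3\mid N$ and $\lambda L\ge4$. Matching bounds in the remaining cases, systems, and the behavior of trained networks remain open.

# A THEORY: STATEMENTS, ASSUMPTIONS, AND PROOFS

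Rescale so that cell $j$ is $[j-1,j]$, face $i$ is the point $i$, the final time is one, and the flux is $F=\lambda f$. Extend $U$ periodically. The solution depends only on $F|_I$, so we extend $F|_I$ to $\mathbb R$ with $0<\kappa\le F''\le\Lambda$. Its Legendre transform $F^*$ satisfies $(F^*)''\ge1/\Lambda$. We write $|A|$ for Lebesgue measure.

We use three classical results.

- **Hopf–Lax formula** (Lax, 1957; Evans, 2010, §3.4). Put $V(x)=\int_0^xu_0$ and $G_z(x)=V(x)+F^*(z-x)$. The entropy solution at time one is the derivative of $W(z)=\min_xG_z(x)$.
- **Van der Corput's lemma** (Stein, 1993, Ch. VIII). If a real $C^2$ function satisfies $|\phi''|\ge\rho$ on an interval $J$, then $|\int_Je^{\mathrm i\phi}|\le8\rho^{-1/2}$.
- **Remez inequality** (Brudnyi & Ganzburg, 1973). Let $D\subset\mathbb R^N$ be a convex body, $A\subset D$ a set of positive measure, and $p$ a polynomial of degree at most two. Then $\sup_D|p|\le(4N|D|/|A|)^2\sup_A|p|$.

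Apply the last inequality to the part of $A$ where $p^2$ is at most twice its mean on $A$. This gives

$$\|p\|_{L^2(D)}\le C_{N,\theta}\|p\|_{L^2(A)}\qquad\text{whenever }|A|\ge\theta|D|.\tag{2}$$

### A.1 EXACT FLUXES BY FINITE SELECTION

By the Hopf–Lax formula,

$$m_i=W(i)-W(i-1)-U_i=-\lambda(\Phi_i-\Phi_{i-1}),\qquad \Phi_i=\frac{V(i)-W(i)}\lambda.\tag{3}$$

Fix a face $i$ and write $v_k=G_i(k)$ for integers $k$. Each $v_k$ is affine in $U$. We associate two kinds of *candidates* $c$ with the face. Each has a support, a foot $x_c$, and a value $w_c=G_i(x_c)$.

- A *fan* is an integer $k$ with $|i-k|\le\nu$. Its support is $\{k\}$, its foot is $k$, and its value is $v_k$.
- A *plateau* is a cell $j$ with $j+r_j=i$, where $r_j=\lfloor F'(U_j)\rfloor$. Its support is $[j-1,j]$ and its foot is $i-F'(U_j)\in(j-1,j]$. By Legendre duality, its value is
$$w_j=V(j)+r_jU_j-F(U_j).\tag{4}$$

Every cell is a plateau of exactly one face. Once the integers $r_j$ are fixed, the difference of two values at a face depends only on the cells in the convex hull of the two supports.

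**Lemma A.1** (Finite minimum)**.** *$W(i)$ is the smallest candidate value at face $i$. Moreover, for each candidate,*
$$(V(i)-w_c)/\lambda=f(u_c)+y_c,$$
*where $(u_c,y_c)$ is an affine function of $U$ and $u_c\in I$.*

*Proof.* We have $G_i'(x)=u_0(x)-(F^*)'(i-x)$ almost everywhere. This is negative for $x<i-\nu$ and positive for $x>i+\nu$. An integer minimizer is therefore a fan. A minimizer interior to cell $j$ satisfies $i-x=F'(U_j)$, so it is the foot of plateau $j$.

For a plateau, take $u_c=U_j$ and use (4). For a fan, take $u_c=u_-$. □

*Proof of Theorem 4.1(ii).* A face has at most $2\nu+1$ fans and $2\nu+2$ possible plateaus, all supported within distance $\nu+1$. Select a candidate of least value and output $A_R(u_c,y_c)$. By (1) and (3), the error tends to zero as $R\to\infty$. For the central flux it is exactly zero. □

The same limit is available below. It therefore suffices to construct decoders for the pairs $(u,y)$, with the flux evaluated as $f(u)+y$.

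**A sublevel estimate.** Put $\psi_s(u)=F(u)-su+F^*(s)$. From (4),

$$w_j=v_j-\psi_{r_j}(U_j)=v_{j-1}-\psi_{r_j+1}(U_j).\tag{5}$$

The function $\psi_s$ has minimum zero and satisfies $\kappa\le\psi_s''\le\Lambda$. Hence $\sqrt{\psi_s}$ is bi-Lipschitz on each side of its zero. For every real $D$ and $\delta>0$ it follows that

$$\big|\{u:|\psi_s(u)-D|\le\delta\}\big|\le\frac{C\delta}{\sqrt{\delta+|D|}}\le C\sqrt\delta.\tag{6}$$

**Levels of precision.** Let $\delta_0=\min(1,1/(5\Lambda))$. At *level* $n\ge0$, divide $I$ into $2^{n_0+n}$ equal intervals. Let $w_c^n$ be the value obtained by replacing $F$ in (4) by its piecewise-linear interpolant on this grid; fan values are unchanged. We fix $n_0$ large enough that

$$0\le w_c-w_c^n\le\tfrac12\delta_04^{-n}.\tag{7}$$

### A.2 THE COST OF DIRECT PREDICTION

Choose a nondegenerate interval $J\subset I$ and an integer $r$ with $F'(J)\subset[r,r+1]$. For $U\in J^N$, the function $G_i$ decreases to the left of cell $i-r$ and increases to its right. Thus $W(i)$ is given by (4) with $j=i-r$ and $r_j=r$, and

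$$m_{j+r}=F(U_{j-1})-F(U_j)+(r+1)U_j-rU_{j-1}-U_{j+r}.\tag{8}$$

**Proposition A.2** (Lower bound for arbitrary branch selection)**.** *If $\mu$ is at least $\beta$ times the uniform law on $J^N$, then*
$$E^*_{\rm dir}(P)\ge10^{-4}\sqrt\beta\,\lambda\kappa_f|J|^2P^{-2/N}.$$

*Proof.* **1. One affine map.** Let $U$ be uniform on $J^N$, and let $Z$ be the difference between $m(U)$ and a fixed affine map. Put $A=\lambda\kappa_f|J|^2$, and let $\xi$ be an independent standard Gaussian vector. By (8),
$$\xi\cdot Z=\sum_j(\xi_{j+r+1}-\xi_{j+r})F(U_j)+\text{an affine function of }U.$$
The characteristic function therefore factors over the cells. For $\sigma>0$, van der Corput's lemma gives
$$\mathbb E\,e^{-|Z|^2/(2\sigma^2)}=\mathbb E\,e^{\mathrm i\xi\cdot Z/\sigma}\le8^N(\sigma/A)^{N/2}\,\mathbb E\prod_{j\in\mathbb Z_N}|\xi_{j+1}-\xi_j|^{-1/2}.$$

**2. The Gaussian integral.** Write the product as $\prod_k\prod_{j\ne k}|\xi_{j+1}-\xi_j|^{-1/(2N-2)}$ and apply Hölder's inequality to the $N$ outer factors. Each resulting expectation is a product along a path, with exponent $p=N/(2N-2)\le3/4$. We have
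$$\sup_y\mathbb E|\xi_1-y|^{-p}\le1+8/\sqrt{2\pi}<5.$$
Integrating along the path bounds the expectation in Step 1 by $5^N$. Markov's inequality now yields
$$\mathbb P(h|Z|^2\le\sigma^2)\le(1600e\,\sigma/A)^{N/2}.$$

**3. All branches.** Take $\sigma=A(2P)^{-2/N}/(1600e)$. With probability at least $1/2$, all $P$ affine maps miss the target by more than $\sigma$, so the selection rule is irrelevant. The error is at least $\sigma\sqrt{\beta/2}$. Finally, $2^{-2/3-1/2}/(1600e)>10^{-4}$. □

*Proof of Theorem 4.1(i) and Proposition 4.2.* Proposition A.2 gives both lower bounds. Under the hypothesis of Proposition 4.2 we may take $J=I$ and $r=0$, and (8) is then the upwind update.

For the upper bound, replace $W(i)$ in (3) by $\min_cw_c^n$. The error is at most $C4^{-n}$. On each of the $C2^{nN}$ level-$n$ boxes, a bounded number of hyperplanes determines all $r_j$ and all the minima. Hence $C2^{nN}$ simplices suffice. □

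### A.3 SIMULTANEOUS NEAR TIES

Call a candidate $c$ at face $i$ *$\delta$-minimal* if $w_c\le W(i)+\delta$. The first lemma is a quantitative form of the fact that backward characteristics do not cross.

**Lemma A.3** (Ordering)**.** *Let $c$ and $c'$ be $\delta_0$-minimal candidates at faces $i<i'$. Then $\max\operatorname{supp}c\le\min\operatorname{supp}c'$.*

*Proof.* We have $(G_{i'}-G_i)'\le-1/\Lambda$. Hence, for $x\le x_c$,
$$G_{i'}(x)-G_{i'}(x_c)\ge-\delta_0+(x_c-x)/\Lambda.\tag{9}$$
If both candidates are fans and $x_{c'}\le x_c-1$, then (9) contradicts the $\delta_0$-minimality of $c'$.

Suppose that $c$ is plateau $j$, and put $\theta=j-x_c\in[0,1)$. For $x\in(x_c,j)$,
$$G_{i'}'(x)=(F^*)'(i-x_c)-(F^*)'(i'-x)\le-\big(1-(x-x_c)\big)/\Lambda.$$
Thus $G_{i'}(x_c)-G_{i'}(j)\ge\theta/(2\Lambda)$. Together with (9), every $x\le j-1$ satisfies
$$G_{i'}(x)-W(i')\ge-\delta_0+\frac{1-\theta/2}\Lambda>\delta_0.$$
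Therefore $x_{c'}>j-1$. Since cell $j$ is not a plateau of face $i'$, the support of $c'$ lies in $[j,\infty)$.

If $c$ is a fan and $c'$ is plateau $j'$, the reflected argument gives $x_c<j'$. Hence $x_c\le j'-1$. □

It follows that the convex hulls of the $\delta_0$-minimal supports at different faces have disjoint interiors. This includes faces $i$ and $i+N$. The hulls for faces $1,\dots,N$ therefore contain each cell at most once modulo $N$.

For $\mathbf n\in\mathbb Z_{\ge0}^N$, write $|\mathbf n|=\sum_jn_j$ and $n=\max_jn_j$. Call cell $j$ *marked* if $n_j\ge1$. Let $\mathcal T(\mathbf n)$ be the set of inputs for which every marked plateau $j$, together with some other candidate of its face, is $\delta_04^{-n_j}$-minimal.

A *box of type $\mathbf n$* is a product of grid intervals, the $j$th at level $n_j$. Let $\mathcal N(\mathbf n)$ count the boxes of this type that meet $\mathcal T(\mathbf n)$.

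**Lemma A.4** (Volume and box count of near ties)**.**
$$|\mathcal T(\mathbf n)|\le C(1+n)^N2^{-|\mathbf n|},\qquad \mathcal N(\mathbf n)\le C\min\big(2^{|\mathbf n|},\,2^{2Nn/3}\big).$$

*Proof.* **1. Independent groups.** Give each marked plateau the threshold $\delta_j=\delta_04^{-n_j}$. At each face that has marked plateaus, take one of least threshold and a *partner* as in the definition of $\mathcal T(\mathbf n)$. Give the partner the same least threshold, lowering its threshold if it is itself marked. The marked plateaus and the partner form the *group* of the face.

There are at most $C$ choices of the integers $r_j$ and the partners. Fix a choice that occurs. Within each group,
$$|w_c-w_{c'}|\le\max(\delta_c,\delta_{c'})\quad\text{for all }c,c'.\tag{10}$$
These conditions involve only the cells in the hull of the group. By Lemma A.3, different groups involve disjoint sets of variables. We may therefore bound volumes and box counts one group at a time.

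**2. A group containing a fan.** For one fan and several plateaus, with any positive thresholds, we claim that (10) has volume at most
$$C\,\frac{\prod_c\delta_c^{1/2}}{\min_c\delta_c^{1/2}}.\tag{11}$$
List the fan first, followed by the plateaus in order of distance from it. The conditions among the predecessors of plateau $j$ do not involve $U_j$. Compare $j$ with its predecessor $c$ of least threshold. By (5), $w_j-w_c$ equals $-\psi_s(U_j)$ plus a term free of $U_j$, for some $s$. By (6), integration in $U_j$ contributes at most $C\max(\delta_j,\delta_c)^{1/2}$.

Integrate in reverse order. Since $\max(\delta_j,\delta_c)=\delta_j\delta_c/\min(\delta_j,\delta_c)$, the product telescopes to (11). If the partner is a fan, it has the least threshold, and (11) is $C\prod_j\delta_j^{1/2}$ over the plateaus.

**3. A group containing no fan.** Now two plateaus $a<a'$ have the least threshold $\delta$. Integrate out the plateaus $j>a'$ from right to left, comparing each with $a'$. Each contributes $C\delta_j^{1/2}$.

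Next integrate $U_{a'}$ under the condition $|w_a-w_{a'}|\le\delta$. Put $D=v_{a'-1}-w_a$, which is bounded and free of $U_{a'}$. By (5) and (6), the contribution is at most
$$\frac{C\delta}{\sqrt{\delta+|D|}}\le C\sum_\rho\frac\delta{\sqrt\rho}\,\mathbf 1_{\{|D|\le\rho\}},$$
where $\rho$ runs over $O(1+n)$ values $\delta,2\delta,4\delta,\dots$.

If $|D|\le\rho$, then $|w_j-v_{a'-1}|\le\delta_j+\rho$ for every remaining plateau $j<a'$. These plateaus, together with an auxiliary fan at $a'-1$, satisfy (10) with thresholds $2\delta_j$ and $2\rho$. By (11), this event has volume at most $C\rho^{1/2}\delta^{-1/2}\prod_{j<a'}\delta_j^{1/2}$.

Summing over $\rho$ bounds the volume for the group by $C(1+n)\prod_j\delta_j^{1/2}$. Multiplying over the groups proves the first estimate.

**4. Counting boxes.** There are only $C2^{|\mathbf n|}$ boxes of type $\mathbf n$. For the other bound, note that an unmarked cell has $O(1)$ possible intervals. Consider a group whose hull contains $\ell$ cells.

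If $\ell=1$, the group is a plateau $j$ and a fan at one of its endpoints. By (5), $\psi_s(U_j)\le\delta_j$ for some fixed $s$. This leaves $O(1)$ intervals at level $n_j$.

If $\ell\ge2$, split the hull into $\lceil\ell/2\rceil\le2\ell/3$ blocks of at most two consecutive cells. A block with at most one marked cell has at most $C2^n$ choices. If $j$ and $j+1$ are both marked, both belong to this group, because the hulls have disjoint interiors. With $s=r_j=r_{j+1}+1$, equations (5) and (10) give
$$\Big|\sqrt{\psi_s(U_j)}-\sqrt{\psi_s(U_{j+1})}\Big|\le C2^{-\min(n_j,n_{j+1})}.$$
By the bi-Lipschitz property, the finer interval determines the coarser one up to $O(1)$ choices. The block again has at most $C2^n$ choices. The hull lengths sum to at most $N$, which proves the second estimate. □

### A.4 DECODERS WITH ADAPTIVE PRECISION

**The elimination procedure.** Fix an integer $b\ge1$. Use affine tests to find all $r_j$ and one fan of least value at each face. Each face starts with a list containing that fan and its plateaus.

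Stage $k=0,1,\dots$ works at level $n=kb$. In each list with at least two entries, it computes the values $w_c^n$. It deletes every entry that exceeds the smallest of them by more than $\frac12\delta_04^{-n}$. By (7), a minimizer is never deleted, and every survivor is $\delta_04^{-n}$-minimal.

A plateau is *active* if its list still has at least two entries. The *profile* $\mathbf n$ records, for each $j$, the level of the last stage after which $j$ was active, or zero if there is no such stage. At all times $U\in\mathcal T(\mathbf n)$.

On stopping, output $(u_c,y_c)$ for the first survivor at each face. If no plateau is active, every list has one entry and the prediction is exact. Otherwise, after the stage at level $n$, the error is at most $C4^{-n}$.

*Proof of Theorem 4.1(iii).* Take $b=1$ and a large number $P_0$. Stop after a stage if no plateau is active, if its level is $\lceil\log_2P_0\rceil$, or if $\mathcal N(\mathbf n)>P_0$. There are $O((\log P_0)^N)$ possible profiles.

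**1. Error.** Stopping at the maximal level gives error at most $CP_0^{-2}$. Suppose instead that the procedure stops at level $n$ with an active plateau and $\mathcal N(\mathbf n)>P_0$. Then $n=\max_jn_j$, and Lemma A.4 gives
$$4^{-n}\le CP_0^{-3/N},\qquad|\mathcal T(\mathbf n)|\le C(\log P_0)^NP_0^{-1}.$$
Summing over profiles, the squared error is at most $C(\log P_0)^{2N}P_0^{-1-6/N}$.

**2. Number of simplices.** For a given input, let $\mathbf n$ be the last profile at which the procedure continued, or $\mathbf 0$ if it never continued. The run evaluates $U_j$ only at levels at most $n_j+1$. Assign to the input the box of type $\mathbf n+\mathbf 1$ that contains it. By the stopping rule, at most $CP_0(\log P_0)^N$ boxes are assigned.

On such a box, the values $w_j^l$ with $l\le n_j+1$ are affine, for each possible $r_j$. Cut the box by the $O(\log P_0)$ hyperplanes of all tests that the procedure can make using these values, including the initial tests. If an open region of this arrangement contains an input assigned to the box, then the run is the same throughout the region. These regions partition $I^N$ up to a null set, and the decoder is affine on each.

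Each box has $O((\log P_0)^N)$ regions, each with $O(\log P_0)$ facets. Barycentric subdivision splits a polytope with $d$ facets into at most $d^N$ simplices. The total is at most $CP_0(\log P_0)^{3N}$. Choosing $P_0$ of order $P(\log P)^{-3N}$ proves the claim. □

**Sharing a squaring network.** Let $\Theta(z)=2z-4(z-\frac12)_+$. The linear interpolant of $z^2$ on $2^k$ equal subintervals of $[0,1]$ is
$$z-\sum_{l=1}^k4^{-l}\Theta^{\circ l}(z)\tag{12}$$
(Yarotsky, 2017a, proof of Proposition 2). The map $\mathcal Y_b(z)=(\Theta(z),\dots,\Theta^{\circ b}(z))$ uses $b$ ReLU units.

**Lemma A.5** (Sharing)**.** *Consider a finite decision tree. Each internal node either tests whether an affine function of $U$ and earlier call results is positive, or calls $\mathcal Y_b$ on such a function. Each leaf outputs a vector of such functions. Suppose that every path makes at most $S$ calls. Then the computed map is a pointwise limit on $I^N$ of uniformly bounded ReLU networks with $Sb+C$ units. Here $C$ depends only on the numbers of nodes and outputs.*

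*Proof.* First allow threshold gates $\mathbf 1_{z>0}$. The indicator $\chi$ that the path visits a node follows from that of its parent with $O(1)$ gates, since $\chi\chi'=(\chi+\chi'-1)_+$ for bits. If $|z|\le B$, then
$$\chi z=(z-B+2B\chi)_+-B\chi,$$
which costs one unit.

Use $S$ copies of $\mathcal Y_b$. Feed copy $k$ with $\sum\chi z$, summed over the nodes that make the $k$th call of their path, where $z$ is the argument of the node. This input depends only on earlier copies. Combine the leaves in the same way. All values are bounded on $I^N$, so the constants $B$ can be chosen in the order of evaluation.

Finally, replace each threshold by $(z/\eta)_+-(z/\eta-1)_+$. This function takes values in $[0,1]$, so the networks are bounded uniformly in $\eta$. It equals the threshold outside $(0,\eta)$. At a fixed input, every gate therefore keeps its value once $\eta$ is small. □

The adapter is continuous, so dominated convergence transfers error bounds from trees to networks.

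*Proof of Theorem 4.3(i).* For Burgers' equation, (12) applies to $F$ with $z=(U_j-u_-)/L$. The first $n_0$ iterates of $\Theta$ are affine after $O(1)$ tests. Each call of $\mathcal Y_b$ then raises the level of one cell by $b$.

**1. Direct decoders.** One call per cell and $O(1)$ tests compute $\min_cw_c^b$ at all faces. This gives error $C4^{-b}$ with $Nb+C$ units. Conversely, a network with $K$ units has at most $2^K$ branches, so its error is at least $c\,2^{-2K/N}$ by Proposition A.2.

**2. At most $2N/3$ plateaus are active.** Here $\psi_s(u)=\frac\lambda2(u-s/\lambda)^2$. By (5), a plateau has value at most that of a fan at either of its endpoints. Also by (5), two adjacent plateaus of one face can be compared exactly by affine tests.

Before stage zero, as long as some list contains two candidates with intersecting supports, delete one whose value is not smaller than the other's. Every list still contains a minimizer, and its supports are now pairwise disjoint.

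After any stage, a list with at least two entries has a hull of length $\ell\ge2$ and at most $\lceil\ell/2\rceil\le2\ell/3$ plateaus. By Lemma A.3, at most $2N/3$ plateaus are active in total.

**3. A common budget.** Fix an integer $S>N$. Each stage after stage zero makes one call per active plateau. Stop when no plateau is active, or when the next stage would bring the total number of calls above $S$. The procedure is a decision tree whose size is bounded independently of $b$. Lemma A.5 realizes it with $Sb+C_S$ units.

Suppose the budget forces a stop after stage $k\le S$, and that plateau $j$ was active after $p_j$ stages. Then $\sum_jp_j>S$ and $n_j=(p_j-1)_+b$. Step 2 gives $\sum_jp_j\le\frac{2N}3(k+1)$. Hence
$$|\mathbf n|\ge(S-N)b,\qquad k\ge\frac{3(S-N)}{2N}.$$
The error at this input is at most $C4^{-kb}$, and there are at most $(S+1)^N$ profiles. By Lemma A.4, the population error is at most
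$$C_S\,b^{N/2}\,2^{-(1/2+3/N)(S-N)b}.$$
Letting $b\to\infty$ gives
$$\limsup_{\varepsilon\to0}\frac{K_{\rm int}(\varepsilon)}{\log_2(1/\varepsilon)}\le\frac S{S-N}\cdot\frac{2N}{N+6}.$$
Now let $S\to\infty$. □

### A.5 A MATCHING LOWER BOUND FOR INTERFACE STATES

**Lemma A.6** (Simultaneous curved kinks)**.** *Let $\Omega\subset\mathbb R^N$ be a cube, and let $(x_l,y_l,z_l)$, $1\le l\le t$, be disjoint triples of coordinates. Suppose that each function*
$$g_l=y_l+\tfrac\lambda2(x_l^2-z_l^2)+\text{an affine function of }(x_l,z_l)$$
*vanishes at the center of $\Omega$. Let $p_1,\dots,p_t$ be polynomials of degree at most two on each of at most $P$ simplices partitioning $\Omega$. Then, for large $P$,*
$$\mathcal E:=\sum_l\int_\Omega(|g_l|-p_l)^2\ge c\,P^{-1-2/t}(\log P)^{-C}.$$

*Proof.* For small $\delta$, the tube $T=\{U\in\Omega:|g_l(U)|\le\delta\text{ for all }l\}$ has volume at least $c\delta^t$.

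**1. Covering a simplex.** Let $\alpha_0,\dots,\alpha_N$ be barycentric coordinates on one of the simplices. For an interior point $o$, put
$$B(o)=\{U:|\alpha_k(U)-\alpha_k(o)|\le\alpha_k(o)/4\text{ for all }k\}.$$
This convex set is symmetric about $o$. Write $sB$ for its dilation by $s$ about $o$. Then $4B$ lies in the simplex.

Discard the points with some $\alpha_k<\delta^{t+1}$. Over all simplices, they have volume at most $C\delta^{t+1}$. Group the remaining points by the integers $\lfloor\log_{5/4}\alpha_k\rfloor$. Each class lies in $B(o)$ for any of its members $o$. Thus $M=O(\log^{N+1}(1/\delta))$ sets $B$ cover what remains of each simplex. Fix such a set $B$ that meets $T$.

**2. No kink is crossed.** Suppose that, for each $l$, either $g_l\ge-\delta$ on $2B$ or $g_l\le\delta$ on $2B$. We show that
$$|B\cap T|\le C\delta^{2t}.\tag{13}$$
Choose the sign of $g=\pm g_l$ so that $g\ge-\delta$ on $2B$, and let $Q$ be the quadratic part of $g$. For $U\in B\cap T$ and $v\in B-o$,
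$$2Q(v)=g(U+v)+g(U-v)-2g(U)\ge-4\delta.$$
Let $X=\sum_k\theta_kX_k$ be a convex combination of points of $B\cap T$. Since $X_k-X\in2(B-o)$,
$$g(X)=\sum_k\theta_kg(X_k)-\sum_k\theta_kQ(X_k-X)\le9\delta.$$
Hence $|g|\le9\delta$ on $H=\operatorname{conv}(B\cap T)$. Taking second differences at midpoints gives $|Q|\le C\delta$ on $H-H$.

The projection $Z$ of $H-H$ to the $(x_l,z_l)$-plane is symmetric and convex, and $|x^2-z^2|\le C\delta$ on it. By polarization, $|xx'-zz'|\le C\delta$ for any two of its points. Therefore
$$(xz'-zx')^2=(xx'-zz')^2-(x^2-z^2)(x'^2-z'^2)\le C\delta^2.$$
Choose a pair in $Z$ with the largest determinant. By Cramer's rule, $Z$ lies in a parallelogram of area at most $C\delta$.

The projection of $B\cap T$ to each of the $t$ planes thus has area at most $C\delta$. Given $(x_l,z_l)$, the coordinate $y_l$ lies in an interval of length $2\delta$. This proves (13).

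**3. Some kink is crossed.** Otherwise, some $g_l$ takes a value below $-\delta$ and a value above $\delta$ on $2B$. Choose the sign of $g=\pm g_l$ so that $g\ge0$ on at least half of $4B$. Fix $X\in2B$ with $g(X)<-\delta$.

For $U\in B\cap T$, the quadratic $\phi(s)=g(X+s(U-X))$ satisfies
$$\phi(\tfrac12)+\tfrac13\phi(-\tfrac12)=\phi(0)+\tfrac13\phi(1)\le-\tfrac23\delta.$$
So $g\le-\delta/2$ at one of the two points $X\pm\frac12(U-X)$, both of which lie in $4B$. One sign works for at least half of $B\cap T$. Consequently $g\le-\delta/2$ on a subset of $4B$ of volume at least $2^{-N-1}|B\cap T|$.

Apply (2) to $g-p_l$ on the part of $4B$ where $g\ge0$. It gives $\|g-p_l\|_{L^2(4B)}\le C\||g|-p_l\|_{L^2(4B)}$. By the triangle inequality,
$$\delta^2|B\cap T|\le C\int_{4B}(|g|-g)^2\le C\int_{4B}(|g_l|-p_l)^2.\tag{14}$$

**4. Summation.** Almost every point lies in at most $M$ of the sets $4B$. From (13) and (14),
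$$c\delta^t\le C\delta^{t+1}+CPM\delta^{2t}+CM\delta^{-2}\mathcal E.$$
Choose $\delta^t=P^{-1}(\log P)^{-N-2}$. The first two terms on the right are then $o(\delta^t)$, so $\mathcal E\ge c\delta^{t+2}/M$. □

*Proof of Theorem 4.3(ii).* **1. An input with $t$ shocks on faces.** Put $a=5/4$. Since $\lambda L\ge4$, there is $s\in\mathbb Z+\frac12$ such that $[s-a,s+a]$ lies in the interior of $\lambda I$. Define $U^\circ$ by
$$\lambda(U^\circ_{3l-2},U^\circ_{3l-1},U^\circ_{3l})=(s+a,\,s,\,s-a),\qquad1\le l\le t,$$
and by $\lambda U_j^\circ=s$ in any remaining cells.

Let $\eta$ denote position relative to the center $3l-\frac32$ of block $l$, and let $i_l=3l-\frac32+s$. For $e\in\{0,1\}$,
$$\lambda G_{i_l+e}=\text{const}+\omega(\eta)+\tfrac12(\eta-e)^2,$$
where $\omega$ is the primitive of $\lambda u_0-s$ that vanishes at $\eta=0$. It satisfies $\omega(\eta)=-a(|\eta|-\frac12)_+$ for $|\eta|\le\frac32$, and $\omega\ge-a$ everywhere.

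For $e=0$, the minimum of $\omega+\eta^2/2$ on $|\eta|\le\frac32$ is $-\frac5{32}$, attained only at $\eta=\pm a$. Elsewhere the function is at least $-a+\frac98=-\frac4{32}$. The minimizing candidates are therefore exactly the plateaus $3l-2$ and $3l$.

For $e=1$, the function $\omega+\frac12(\eta-1)^2$ decreases strictly on $[\frac12,\frac32]$ to the value $-a+\frac18$. It exceeds this value outside that interval. The only minimizing candidate is the fan at $3l$.

**2. The target near this input.** No $\lambda U_j^\circ$ is an integer, so all $r_j$ are constant near $U^\circ$. On a small cube $\Omega\subset I^N$ centered at $U^\circ$, the value $W(i_l+1)$ is affine and $W(i_l)=\min(w_{3l-2},w_{3l})$. By (3),
$$m_{i_l+1}=\tfrac12|g_l|+\text{a quadratic polynomial},\qquad g_l=w_{3l}-w_{3l-2}.$$
By (4), $g_l$ has the form required in Lemma A.6, with $(x_l,y_l,z_l)=(U_{3l-2},U_{3l-1},U_{3l})$.

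**3. Interface decoders.** Both adapters are quadratic on each of the four sectors cut out by $q^-=\pm q^+$. Take a decoder that is affine on $P$ simplices. Cut each simplex by the resulting $2N$ hyperplanes and by the boundary of $\Omega$, and subdivide. The prediction is then quadratic on each of at most $CP$ simplices partitioning $\Omega$. Lemma A.6 gives the bound on $E_{\rm int}(P)$.

A network with $K$ units is affine on at most $2^K$ polytopes in $I^N$, each with at most $K+2N$ facets. It is therefore affine on at most $2^K(K+2N)^N$ simplices. Its error is at least $c\,2^{-(1/2+1/t)K}(K+2)^{-C}$, which gives the bound on $K_{\rm int}$.

When $t=N/3$, these bounds match Theorems 4.1(iii) and 4.3(i). □

### A.6 OTHER ADAPTERS AND HIGHER-DEGREE PREDICTORS

**Consistency alone does not suffice.** Take Burgers' equation with Godunov's flux $\frac12\max(q^-,-q^+,0)^2$. Suppose that $\lambda I$ meets $[1,2]$ in a nondegenerate interval. We show that $E^*_{\rm int}(P)>0$ for every $P$.

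With $P$ branches, a predicted component is a difference of two squares of affine functions. At each input it therefore equals one of at most $9P$ products of two affine functions. Such products form a closed set of polynomials.

By (8) with $r=1$, the target $m_{j+1}$ is a nonaffine quadratic on $J^N$, and its derivative in $U_{j+1}$ is $-1$. A product of two affine functions with a nonzero constant partial derivative has a constant factor. Hence the target has positive distance from the set of products. One of the $9P$ products is used on a fraction at least $1/(9P)$ of $J^N$. Inequality (2) then bounds the error below by a positive number independent of the decoder.

**Polynomial pieces.** Let $s\ge2$, and suppose that $f\in C^s$ and that $f^{(s)}$ does not vanish identically on $I$. We show that a direct predictor of degree at most $s-1$ on each of $P$ convex pieces has error at least $cP^{-s/(N-1)}$.

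We use Lemma A.2 of Anonymous (2026). If $|\phi^{(s)}|\ge\rho$ on an interval of length $\ell$, then $\int|\phi-p|^2\ge c_s\rho^2\ell^{2s+1}$ for every polynomial $p$ of degree at most $s-1$.

Choose $J$ in (8) so that $|f^{(s)}|$ is bounded below on it, and fix $U_N$. On each piece, the partial sums of the error have the form $F(U_j)$ plus a polynomial of degree at most $s-1$, up to sign, for every $j<N$.

Let $D\subset J^{N-1}$ be the closure of a slice of a piece, and let $X,X'$ realize its diameter $d\ge|D|^{1/(N-1)}$. Some coordinate $j$ of the unit vector along $X'-X$ has magnitude at least $N^{-1/2}$. Every point of $(X+D)/2$ lies on a chord of $D$ in this direction of length at least $d/2$. Applying the cited lemma to the $j$th partial sum on these chords bounds the squared error on $D$ below by
$$c\,d^{2s}|D|\ge c\,|D|^{1+2s/(N-1)}.$$
Sum over the at most $P$ slices using convexity, and integrate in $U_N$. The squared error is at least $cP^{-2s/(N-1)}$, as claimed.
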